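# Quasi-Polynomial Gradient Growth and a Mean Field Theory of LSTMs with Tied Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean field theory of Gilboa et al. (2019) points to a large forget bias as the way to initialize an LSTM for long sequences. It is derived by treating the recurrent weights as independent of the state. We determine the order of gradient growth in this regime without that assumption. Let $m_T$ be the mean squared singular value of the $T$-step cell Jacobian of an infinitely wide LSTM with tied Gaussian weights, and let $\tau=e^{\mu_f}$, where $\mu_f$ is the forget bias. Under mild conditions, and for all large $T$ and $\tau$, we prove

$$\log m_T\asymp \log^2\min(T,\tau)+T\,\frac{\log\tau}{\tau}.$$

With the forget gate fully open, gradients therefore grow like $\exp(\Theta(\log^2T))$, however weak or strong the recurrent weights that feed the cell. At every sufficiently large finite bias they grow exponentially, on the time scale $\tau/\log\tau$. Untying the weights changes both laws: with uncorrelated inputs it gives growth of at least $\exp(\kappa\sqrt T)$ and a time scale $O(\sqrt\tau)$. The proofs require neither stationarity nor a solution of the mean field equations.

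## 1 Introduction

The LSTM was built around a cell that carries errors through time without changing their size (Hochreiter and Schmidhuber, 1997). An open forget gate achieves this along the direct path through one cell. The full gradient also includes every path that leaves a cell, crosses a recurrent weight matrix and enters another cell. To know what the architecture gains over a vanilla network, one must sum these paths.

Gilboa et al. (2019) approached this problem with a mean field calculation of signal propagation time scales. Their conditions for dynamical isometry lead to a large forget bias. The calculation assumes untied weights. They observed deviations when the weights are tied, and asked for a better understanding of how far the assumption fails.

We show that at large forget bias it fails in the order of growth, and we find the correct order. The table compares two networks with the same hyperparameters and uncorrelated inputs.

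| | Tied weights (Theorem 1) | Untied weights (Proposition 1) |
|---|---|---|
| $\log m_T$ with an open forget gate | $\Theta(\log^2T)$ | $\Omega(\sqrt T)$ |
| Exponential growth rate at bias $\mu_f$ | $\Theta(\mu_fe^{-\mu_f})$ | $\Omega(e^{-\mu_f/2})$ |

The upper bound is a guarantee for the architecture: an open forget gate reduces gradient explosion to quasi-polynomial growth, with no tuning of the input, forget or candidate weights. The lower bound shows that no further increase of the bias, and no choice of bounded inputs, improves this order.

Both bounds come from the time that cells spend near zero, the only place where they transmit perturbations to other units. With tied weights, a cell with memory length $\ell$ drifts over distances of order $\ell$. Roughly speaking, it is near zero with probability $1/\ell$, and is still there $k$ steps later with conditional probability $1/k$. Summing over $k$ gives the rate $(\log\ell)/\ell$.

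The difficulty is that the cell state is neither Gaussian nor Markov, and its law is known only through a recursion. We obtain the lower bound from the Borsuk–Ulam theorem. For the upper bound we prove that the signs of the cells cannot freeze, and use the cells that change sign to establish anti-concentration.

## 2 Background and related work

### 2.1 Mean field analysis of recurrent networks

Chen et al. (2018) and Gilboa et al. (2019) studied gated networks with untied weights. Yang (2019, 2020) established the infinite width limit with tied weights over any fixed number of steps, and noted that tying makes the state of a residual network grow faster. We use that limit theorem. Our problem is the behavior of the limiting equations over long times.

Can et al. (2020) developed a tied mean field theory for GRUs and LSTMs and studied the spectrum of the one-step Jacobian. Krishnamurthy et al. (2022) analyzed chaos in continuous-time gated networks by the methods of statistical physics. Fioratti et al. (2026) gave an instability criterion for the zero fixed point of a gated network without input. Our results concern products of Jacobians along a driven, saturated trajectory.

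### 2.2 Exploding gradients and Lyapunov exponents

For the ungated network of Sompolinsky et al. (1988), a calculation around the stationary Gaussian mean field solution predicts a Lyapunov exponent of order $\log g$ at large gain $g$; see Crisanti and Sompolinsky (2018). That prediction is the closest precedent for the logarithm in our rate, and the use of a two-time equation for perturbations goes back to the same work. Clark (2026) has extended such calculations to the full Lyapunov spectrum.

Yang and Schoenholz (2017) found gradient growth $\exp(\Theta(\sqrt T))$ in tanh residual networks with $T$ independent layers. Proposition 1 is an LSTM counterpart of the lower bound in that law. Miller and Hardt (2019) proved stability of LSTMs under contraction conditions on the weights and forget gate. We know of no earlier matching bounds on long-time gradient growth for a tied LSTM with an open or nearly open forget gate.

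## 3 Notation

We write $\sigma$ for the logistic sigmoid, $\phi=\tanh$, $\circ$ for the entrywise product, and $\mathcal Dg$ for standard Gaussian measure. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The positive semidefinite order on kernels is $\preceq$.

Positive constants $\kappa,C$ may change from line to line, and $X\lesssim Y$ means $X\le CY$. Constants may depend on all hyperparameters except $\mu_f$, and on the number $Z(1,1)$ below. They never depend on $\mu_f$, on time, or on the rest of the input sequence.

## 4 Mean field analysis of signal propagation with tied weights

### 4.1 Model description and assumptions

An LSTM of width $N$ starts from $\mathbf h^0=\mathbf c^0=0$ and evolves by

$$
\begin{aligned}
\mathbf u_k^t&=\mathbf W_k\mathbf h^{t-1}+\mathbf U_k\mathbf z^t+\mathbf b_k,\qquad k\in\{i,f,r,o\},\\
\mathbf c^t&=\sigma(\mathbf u_f^t)\circ\mathbf c^{t-1}+\sigma(\mathbf u_i^t)\circ\phi(\mathbf u_r^t),\\
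\mathbf h^t&=\sigma(\mathbf u_o^t)\circ\phi(\mathbf c^t).
\end{aligned}\tag{1}
$$

The entries of $\mathbf W_k,\mathbf U_k,\mathbf b_k$ are independent, with laws $\mathcal N(0,\sigma_k^2/N)$, $\mathcal N(0,\nu_k^2/d)$ and $\mathcal N(\mu_k,\rho_k^2)$. They are drawn once and used at every step. We take $\mu_f\in[0,\infty]$, where $\mu_f=\infty$ means that the forget gate equals one.

The inputs $\mathbf z^t\in\mathbb R^d$ are deterministic. They matter only through $Z(t,s)=\langle\mathbf z^t,\mathbf z^s\rangle/d$, which may be any positive semidefinite kernel with $Z(t,t)\le1$; the dimension $d$ may depend on the sequence length. We study

$$m_T=\lim_{N\to\infty}\frac1N\operatorname{tr}(\mathbf J_T\mathbf J_T^\top),\qquad \mathbf J_T=\frac{\partial\mathbf c^T}{\partial\mathbf c^0}.\tag{2}$$

Our assumptions are as follows.

- **(A1)** $\sigma_r>0$ and $\mu_r=0$.
- **(A2)** $\sigma_o<4$.
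- **(A3)** Either $\rho_r>0$, or else $\nu_r^2Z(1,1)>0$ and $Z(t,s)\ge0$ for all $t,s$.

Assumption (A1) is in force throughout. The other two are used only for the upper bound. Assumption (A2) controls the loop through the output gate, which bypasses the cell. Assumption (A3) allows arbitrary bounded inputs if the candidate bias is random. Without such a bias it allows uncorrelated inputs, one-hot tokens, pixel intensities, or one input followed by zeros.

Define the memory length and the associated growth rate by

$$\tau=e^{\mu_f},\qquad \ell_t=\min(t,\tau),\qquad \lambda_t=\frac{\log(1+\ell_t)}{\ell_t},\qquad \Lambda(T)=\sum_{t=1}^T\lambda_t.$$

The sequence $\lambda_t$ is nonincreasing.

### 4.2 Forward signal propagation

At infinite width, a unit follows the scalar version of (1). Its four pre-activations are independent Gaussian processes with means $\mu_k$ and covariances

$$\Sigma_k(t,s)=\sigma_k^2\,\mathbb E[h_{t-1}h_{s-1}]+\nu_k^2Z(t,s)+\rho_k^2.\tag{3}$$

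All their variances are at most $B^2=\max_k(\sigma_k^2+\nu_k^2+\rho_k^2)$.

Write $i_t,f_t,o_t$ for the gate values and $\mathcal F$ for the $\sigma$-field generated by all the forget gates. Abbreviate $u_t=u_r^t$ and $\Sigma=\Sigma_r$. Then $c_t=c_t(u)$, where

$$c_t(y)=\sum_{a=1}^tF_{a,t}\,i_a\,\phi(y_a),\qquad F_{a,t}=\prod_{j=a+1}^tf_j.\tag{4}$$

For fixed gates, $c_t(y)$ is odd in $y$ and nondecreasing in each coordinate. Put $w_a=i_a\phi'(u_a)$ for $a\ge1$, and $w_0=1$.

The next two lemmas bound the time spent near zero from below and from above.

**Lemma 1.** *There is a constant $C_1$ such that, with $\gamma=e^{-C_1/\tau}$, for all $1\le s\le t$, $0\le a\le t$ and $0\le b\le s$,*

$$\mathbb E\big[o_to_s\,\phi'(c_t)\phi'(c_s)\,F_{a,t}F_{b,s}\,w_aw_b\big]\gtrsim\frac{\gamma^{t-a}\gamma^{s-b}}{\ell_t\,(1+t-s)}.$$

**Lemma 2.** *Assume (A3). For every $n\ge1$ and all nonnegative $\mathcal F$-measurable variables $\beta_t$,*

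$$\Big\|\sum_{|t-n|\le\ell_n/8}\phi'(c_t)\,\beta_t\Big\|_2^2\lesssim\lambda_n\sum_{|t-n|\le\ell_n/8}\|\beta_t\|_4^2.$$

They are proved in Appendices B and C respectively.

### 4.3 Backward signal propagation

With tied weights, perturbations entering a cell at different times are correlated. The Jacobian is therefore governed by a kernel with two time arguments. Set

$$\alpha_{r,a}=w_a,\qquad \alpha_{i,a}=\sigma'(u_i^a)\phi(u_a),\qquad \alpha_{f,a}=f_a(1-f_a)c_{a-1}.$$

Starting from $G(0,\cdot)=G(\cdot,0)=0$, define a random kernel $V$ and a deterministic kernel $G$ by

$$V(t,s)=F_{0,t}F_{0,s}+\sum_{k\in\{i,f,r\}}\sigma_k^2\sum_{a=1}^t\sum_{b=1}^sF_{a,t}F_{b,s}\,\alpha_{k,a}\alpha_{k,b}\,G(a-1,b-1),\tag{5}$$

$$
\begin{aligned}
G(t,s)={}&\mathbb E\big[o_to_s\phi'(c_t)\phi'(c_s)V(t,s)\big]\\
&+\sigma_o^2\,\mathbb E\big[\sigma'(u_o^t)\sigma'(u_o^s)\phi(c_t)\phi(c_s)\big]\,G(t-1,s-1).
\end{aligned}\tag{6}
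$$

**Lemma 3.** *Both kernels are positive semidefinite. The limit (2) exists in probability, and $m_T=\mathbb EV(T,T)$.*

### 4.4 The growth law

**Theorem 1.** *There are constants $\mu_0,\kappa,C>0$ such that the following hold for all $\mu_f\in[\mu_0,\infty]$ and all $T\ge1$.*

*(a) Under (A1), $\ \log m_T\ge\kappa\Lambda(T)-C$.*

*(b) Under (A1)–(A3), $\ \log m_T\le C\Lambda(T)$.*

Lemma 3 and Theorem 1 are proved in Appendix A. Summing $\lambda_t$ gives

$$\Lambda(T)\asymp\log^2\big(1+\min(T,\tau)\big)+T\,\frac{\log(1+\tau)}{\tau},$$

where the last term is zero if $\tau=\infty$. This has two immediate consequences.

**Corollary 1.** *Assume (A1)–(A3) and $\mu_f\ge\mu_0$.*

*(i) For all large $T$ we have $\log m_T\gtrsim\log^2T$. If $\mu_f\ge\log T$, and in particular if the forget gate is fully open, then $\log m_T\asymp\log^2T$.*

*(ii) If $\mu_f<\infty$, then*

$$\kappa\,\mu_fe^{-\mu_f}\le\liminf_{T\to\infty}\frac{\log m_T}{T}\le\limsup_{T\to\infty}\frac{\log m_T}{T}\le C\mu_fe^{-\mu_f}.$$

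The lower bounds need only (A1). Once the forget bias is large enough, no bounded input sequence can keep the mean field Lyapunov exponent from being positive.

## 5 Comparison with untied weights

Let $m_T^{\rm untied}$ be the limit (2) when the matrices $\mathbf W_k$ are redrawn at every step. We take $Z$ to be the identity kernel. This is the high-dimensional limit of independent noise inputs, the padding used by Gilboa et al. (2019) to test their time scale.

**Proposition 1.** *Assume (A1), $\rho_r=0$ and $Z(t,s)=\mathbf 1_{t=s}$. For all sufficiently large $\mu_f\le\infty$ and all $T\ge1$,*

$$\log m_T^{\rm untied}\ge\kappa\Big(\sqrt T+\frac{T}{\sqrt\tau}\Big)-C.$$

The proof is in Appendix A.4. If also $\nu_r>0$ and $\sigma_o<4$, Theorem 1(b) applies to the tied network with the same hyperparameters. Untying then overestimates the exponential growth rate by a factor of at least $\kappa e^{\mu_f/2}/\mu_f$, which diverges with the forget bias.

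## 6 Discussion

An open forget gate removes exponential gradient growth from a tied LSTM, but leaves growth faster than every polynomial. The exponent $\log^2T$ is the same across weight scales and input sequences because the arguments rest on oddness, monotonicity and saturation.

The result has several limits. The width tends to infinity before the sequence length, and we control only the mean of the squared singular values. The constants, including $\mu_0$, depend on the other hyperparameters. The theorem therefore does not cover joint limits in which $\sigma_r$ vanishes or the input gate closes as $\mu_f$ grows. It does show that increasing $\mu_f$ alone cannot produce dynamical isometry. We have not determined whether $\log m_T/\log^2T$ converges when the forget gate is open.

# Appendices

Throughout the appendices we use the $\mathcal F$-measurable variables

$$d_t=-\log f_t,\qquad M_t=\sum_{a=1}^tF_{a,t},\qquad A_t=1+d_tM_{t-1}.$$

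Their moments are bounded in Lemma 4. Since $|c_t(y)|\le M_t$ and $1-f_t\le d_t$,

$$|\alpha_{k,t}|\le A_t,\qquad |c_t(y)-c_{t-1}(y)|\le A_t\quad\text{for every }y.\tag{7}$$

## A Details of Results

### A.1 Proof of Lemma 3

We use the following case of Yang (2020, Theorem 2.10). Consider a fixed finite computation made of polynomially bounded coordinatewise maps and multiplications by independent matrices with i.i.d. $\mathcal N(0,\sigma_W^2/N)$ entries. Matrices may be reused but are not transposed. The initial vectors have jointly Gaussian entries, i.i.d. across coordinates. Then coordinate averages of polynomially bounded functions converge almost surely to expectations in a scalar computation. In that computation the products $Wx$ are centered and jointly Gaussian, with $\operatorname{Cov}(Wx,Wy)=\sigma_W^2\mathbb E[xy]$. They are independent across matrices and independent of the initial variables.

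Apply this to (1) together with its derivative in an independent standard Gaussian direction $\dot{\mathbf c}^0$. The forward variables satisfy (3). The derivatives satisfy $\dot h_0=0$ and

$$\dot c_t=f_t\dot c_{t-1}+\sum_{k\in\{i,f,r\}}\alpha_{k,t}\dot u_k^t,\qquad \dot h_t=o_t\phi'(c_t)\dot c_t+\sigma'(u_o^t)\phi(c_t)\dot u_o^t,$$

where $\dot u_k$ has covariance $\sigma_k^2\mathbb E[\dot h_{t-1}\dot h_{s-1}]$.

The processes $\dot u_k$ are independent of all forward variables. Indeed, if this holds up to time $s$, then $\dot h_s$ has conditional mean zero given the forward variables. Hence $\mathbb E[h_t\dot h_s]=0$ for all $t$, and joint Gaussianity extends the independence to time $s+1$.

It follows that $V$ is the covariance of $\dot c$ given the forward variables, and $G$ is the covariance of $\dot h$. In particular $N^{-1}|\mathbf J_T\dot{\mathbf c}^0|^2\to\mathbb EV(T,T)$. Given the network, this quadratic form has mean $N^{-1}\operatorname{tr}(\mathbf J_T\mathbf J_T^\top)$ and variance at most $2\|\mathbf J_T\|_{\rm op}^4/N$. For fixed $T$ the operator norm is bounded in probability, because the norms of the $\mathbf W_k$ are and the cell entries are at most $T$ in absolute value. This proves the lemma. ∎

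### A.2 Proof of Theorem 1(a)

Define $G^0$ by (5) and (6), keeping only $k=r$ in (5) and dropping the last term of (6). The entries of $G^0$ are nonnegative. The dropped terms are positive semidefinite. The retained linear map is an average of congruences, so it preserves $\preceq$, and it uses only earlier times. Induction on the time horizon gives $G\succeq G^0$.

Put

$$H(t,s)=\gamma^{-t-s}G^0(t,s),\qquad P_t=1+\sum_{a,b\le t}H(a,b).$$

Lemma 1 gives $H(t,s)\gtrsim P_{s-1}/(\ell_t(1+t-s))$ for $s\le t$. Summing over $s$,

$$P_t\ge P_{t-1}+\frac{\kappa}{\ell_t}\sum_{j=1}^t\frac{P_{t-j}}{j}.\tag{8}$$

We claim that $P_t\ge e^{\kappa_*\Lambda(t)}$ for a small constant $\kappa_*\le1$. This holds at $t=0$. Suppose it holds before time $t$.

For $j\le\lceil\sqrt{\ell_t}\rceil$, the difference $\Lambda(t)-\Lambda(t-j)\le j\lambda_{t-j+1}$ is bounded by an absolute constant, because $\ell_{t-j+1}\ge\ell_t-\sqrt{\ell_t}$. The sum of $1/j$ over this range is at least $\frac12\log(1+\ell_t)$. Thus (8) gives

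$$P_t\ge e^{\kappa_*\Lambda(t)}\big(1-\kappa_*\lambda_t+\kappa'\lambda_t\big),$$

with $\kappa'$ independent of $\kappa_*$. Taking $\kappa_*\le\kappa'$ proves the claim.

The constant $C_1$ is chosen in Appendix B.2 so that $\mathbb Ed_t\le C_1/\tau$. Jensen's inequality then gives $\mathbb E[F_{a,T}F_{b,T}w_aw_b]\gtrsim\gamma^{2T-a-b}$. By Lemma 3 and $G\succeq G^0$, we get $m_T\gtrsim\gamma^{2T}P_{T-1}$. Therefore

$$\log m_T\ge\kappa_*\Lambda(T)-2C_1T/\tau-C.$$

Since $\Lambda(T)\ge T\log(1+\tau)/\tau$, we have $2C_1T/\tau\le\frac12\kappa_*\Lambda(T)$ when $\mu_0$ is large. ∎

### A.3 Proof of Theorem 1(b)

Put

$$Q_t=1+\sum_{a,b\le t}|G(a,b)|,\qquad \beta_t^2=1+3B^2\sum_{a,b=1}^tA_aA_b\,|G(a-1,b-1)|.$$

The variable $\beta_t\ge0$ is $\mathcal F$-measurable. Lemma 4 and Minkowski's inequality give $\|\beta_t\|_4^2\lesssim Q_{t-1}$.

By (5) and (7), $V(t,t)\le\beta_t^2$, and hence $|V(t,s)|\le\beta_t\beta_s$. Since $\sigma'\le1/4$, equation (6) gives

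$$|G(t,s)|\le\mathbb E\big[\phi'(c_t)\phi'(c_s)\beta_t\beta_s\big]+\frac{\sigma_o^2}{16}|G(t-1,s-1)|.$$

Sum over $t,s\le T$ and absorb the last term using (A2):

$$Q_T\le1+C\Big\|\sum_{t\le T}\phi'(c_t)\beta_t\Big\|_2^2.$$

Partition $\{1,\dots,T\}$ from the right into integer blocks $\mathcal B_j=(n_j-\ell_{n_j}/8,\,n_j]$, with $n_1=T$ and $n_{j+1}=\min\mathcal B_j-1$. Block $j$ has at least $\ell_{n_j}/8$ elements, and $\lambda_t\ge\lambda_{n_j}$ on it. Consequently $\Lambda(n_j)\le\Lambda(T)-(j-1)(\log2)/8$. Lemma 2 on each block gives

$$Q_T\le1+C\Big(\sum_j\Big(\sum_{t\in\mathcal B_j}\lambda_tQ_{t-1}\Big)^{1/2}\Big)^2.\tag{9}$$

Suppose that $Q_t\le e^{C_*\Lambda(t)}$ for $t<T$, where $C_*\ge1$. This is true at $t=0$. Telescoping gives

$$\sum_{t\le n}\lambda_te^{C_*\Lambda(t-1)}\le e^{C_*\Lambda(n)}/C_*.$$

The outer sum in (9) is therefore dominated by a geometric series, and

$$Q_T\le1+\frac{C'}{C_*}e^{C_*\Lambda(T)},$$

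with $C'$ independent of $C_*$. As $e^{C_*\Lambda(T)}\ge2$, the choice $C_*=\max(1,2C')$ closes the induction. Finally $m_T\le\mathbb E\beta_T^2\lesssim Q_{T-1}$ and $\Lambda(T)\ge\log2$. ∎

### A.4 Proof of Proposition 1

The proof of Lemma 3 applies with independent matrices at each step. Now $\Sigma$ is diagonal, and only the terms $a=b$ remain in (5). Hence

$$G(t,t)\ge\mathbb E\Big[o_t^2\phi'(c_t)^2\Big(F_{0,t}^2+\sigma_r^2\sum_{a=1}^tF_{a,t}^2w_a^2\,G(a-1,a-1)\Big)\Big].$$

Condition on the gates and apply Lemma 5(b) to $c_t$, for which $S^2\le B^2M_t$. Jensen's inequality, used as in the proof of Lemma 1, gives

$$\mathbb E\big[o_t^2\phi'(c_t)^2F_{a,t}^2w_a^2\big]\gtrsim\gamma^{2(t-a)}\ell_t^{-1/2}\qquad(0\le a\le t).$$

Thus $P_t=1+\sum_{a\le t}\gamma^{-2a}G(a,a)$ satisfies $P_t\ge(1+\kappa\ell_t^{-1/2})P_{t-1}$. As in A.2, $m_T^{\rm untied}\gtrsim\gamma^{2T}P_{T-1}$. We have $\sum_{t\le T}\ell_t^{-1/2}\ge\max(\sqrt T,T/\sqrt\tau)$, and this absorbs the loss $2C_1T/\tau$ when $\tau$ is large. ∎

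## B Auxiliary Lemmas and Proofs

We use the elementary bounds

$$e^{-2|x|}\le\phi'(x)\le4e^{-2|x|},\qquad \phi'(x+y)\ge e^{-2|y|}\phi'(x).$$

Each moment of $1/i_t$ and $1/o_t$ is bounded uniformly in $t$. The same holds for $1/\phi'(\xi)$, uniformly over centered Gaussian $\xi$ of variance at most $B^2$.

### B.1 The forget gate

**Lemma 4.** *For each $p\ge1$, we have $\|d_t\|_p\le C_p/\tau$, $\ \|M_t\|_p\le C_p\ell_t$ and $\|A_t\|_p\le C_p$.*

*Proof.* The case $\tau=\infty$ is immediate. Otherwise the first bound follows from $d_t\le e^{-u_f^t}$. For $j\ge2$, the binomial theorem gives

$$(f_a)^j=(1+e^{-u_f^a})^{-j}\le4j^{-2}e^{2u_f^a}.$$

By Hölder's inequality, $\|F_{t-j,t}\|_p\le\max_a\|(f_a)^j\|_p\le\min(1,C_p\tau^2/j^2)$. Summing over $j$ gives $\|M_t\|_p\le C_p\tau$, and also $M_t\le t$. The bound on $A_t$ follows by Cauchy–Schwarz. ∎

### B.2 Lower bounds from oddness

Part (a) of the next lemma is an elementary inequality in the spirit of Gromov's (2003) waist theorem.

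**Lemma 5.** *Let $\xi$ be a centered Gaussian vector with independent copies $\xi^{(1)},\xi^{(2)},\xi^{(3)}$, and put $R_a=(\sum_j(\xi_a^{(j)})^2)^{1/2}$. For $q,\tilde q\ge0$ let $X(y)=\sum_aq_a\phi(y_a)$ and $\tilde X(y)=\sum_a\tilde q_a\phi(y_a)$. Let $\Psi\ge0$ be a function of $(|y_a|)_a$ that is nonincreasing in each argument.*

*(a) For an absolute constant $\kappa$,*

$$\mathbb E\big[\Psi(\xi)\mathbf 1_{|X(\xi)|\le1,\,|\tilde X(\xi)|\le1}\big]\ge\kappa\,\mathbb E\frac{\Psi(R)}{(1+\sum_aq_aR_a)(1+\sum_a\tilde q_aR_a)}.$$

*(b) If all covariances of $\xi$ are nonnegative and $S^2=\operatorname{Var}(\sum_aq_a\xi_a)$, then*

$$\mathbb E\big[\Psi(\xi)\mathbf 1_{|X(\xi)|\le1}\big]\ge\frac{\mathbb E\Psi(R)}{\pi(1+S)}.$$

*Proof.* (a) For $\omega\in\mathbb S^2$, the vector $\xi^\omega=\sum_j\omega_j\xi^{(j)}$ has the law of $\xi$, and $\Psi(\xi^\omega)\ge\Psi(R)$. Fix the three copies and regard $X,\tilde X$ as functions of $\omega$. They are odd, with Lipschitz constants at most $L=1+\sum q_aR_a$ and $\tilde L=1+\sum\tilde q_aR_a$. After averaging over $\omega$, it suffices to show that $\{|X|\le1,|\tilde X|\le1\}$ has area at least $\kappa/(L\tilde L)$. We may assume $L\ge\tilde L$.

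Some connected component of $O=\{|X|<1/2\}$ is invariant under $\omega\mapsto-\omega$. Otherwise the components come in antipodal pairs, and there is a locally constant odd function $\epsilon:O\to\{\pm1\}$. The function $\epsilon\cdot(1/2-|X|)$, extended by zero, is then continuous and odd and has no common zero with $X$. This contradicts the Borsuk–Ulam theorem.

On the invariant component, the odd function $\tilde X$ vanishes at some point $\omega_0$. The component contains $-\omega_0$, so it contains points at every distance in $[0,\pi]$ from $\omega_0$. Choose one at distance $j/L$ for each integer $0\le j\le L/(2\tilde L)$. The open caps of radius $1/(2L)$ around these points are disjoint, and $|X|,|\tilde X|\le1$ on each. Their total area is at least $\kappa(L/\tilde L)L^{-2}$.

(b) Let $\xi^\theta=\xi^{(1)}\cos\theta+\xi^{(2)}\sin\theta$ and $x(\theta)=X(\xi^\theta)$. Since $x(\pi)=-x(0)$, the function $x$ has a zero in $[0,\pi]$. Either it stays in $[-1,1]$, or it passes between $0$ and $\pm1$. In both cases

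$$\Psi(R)\le\int_0^\pi\Psi(\xi^\theta)\mathbf 1_{|x(\theta)|\le1}\big(1+|x'(\theta)|\big)\,d\theta.$$

The vector $\partial_\theta\xi^\theta$ is an independent copy of $\xi^\theta$. Given $\xi^\theta$, the derivative $x'(\theta)$ is therefore centered Gaussian, with variance at most $S^2$ because $0\le\phi'\le1$. Taking expectations proves (b). ∎

**Proof of Lemma 1.** Choose $C_1$ so that $\mathbb Ed_t\le C_1/\tau$ for all $t$. Condition on the gates, and apply Lemma 5(a) with $\xi=u$, $\Psi=w_aw_b$ and

$$X=c_s,\qquad\tilde X=c_t-F_{s,t}c_s=\sum_{s<j\le t}F_{j,t}i_j\phi(u_j).\tag{10}$$

If $|X|,|\tilde X|\le1$, then $\phi'(c_t)\phi'(c_s)\gtrsim1$. The expectation in Lemma 1 is thus at least a constant times

$$\mathbb E\frac{o_to_s\,F_{a,t}F_{b,s}\,i_a\phi'(R_a)\,i_b\phi'(R_b)}{\big(1+\sum_{j\le s}F_{j,s}R_j\big)\big(1+\sum_{s<j\le t}R_j\big)},$$

where $i_0\phi'(R_0)$ is read as one.

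Now use $\mathbb EY\ge\exp\mathbb E\log Y$. The expected logarithm of the numerator is at least $-C-C_1(t-a+s-b)/\tau$. By Lemma 4 and the independence of $R$ from the gates, the two factors in the denominator have expectations $O(\ell_s)$ and $O(1+t-s)$. Concavity of the logarithm and $\ell_s\le\ell_t$ finish the proof. ∎

### B.3 Upper bounds from monotonicity

Call a deterministic sequence $y$ *admissible* if $yy^\top\preceq\Sigma$. In that case $|y_a|\le B$. On an enlarged probability space we can write $u=gy+\xi$, where $g$ is standard normal, $\xi$ is centered Gaussian with variances at most $B^2$, and $g$, $\xi$ and the gates are independent.

For $q\ge0$ and $0\le y\le B$, let $X(g)=\sum_aq_ai_a\phi(\xi_a+gy_a)$. Then

$$X'(g)\ge e^{-2B|g|}\,\Omega,\qquad\text{where }\ \Omega=\sum_aq_ay_a\,i_a\phi'(\xi_a).\tag{11}$$

Changing variables from $g$ to $X(g)$ shows that, for each fixed $C'\ge0$ and all $x>0$,

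$$\int e^{C'|g|}e^{-|X(g)|/x}\,\mathcal Dg\lesssim\frac{x}{\Omega}.\tag{12}$$

If $q$ is $\mathcal F$-measurable, Jensen's inequality with weights proportional to $q_ay_a$ gives

$$\mathbb E[\Omega^{-p}\mid\mathcal F]\le C_p\Big(\sum_aq_ay_a\Big)^{-p}.\tag{13}$$

Weight tying supplies admissible sequences. Let $\bar o_t=\mathbb Eo_t\gtrsim1$, with $\bar o_0=1$, and let $K(t,s)=\mathbb E[\phi(c_t)\phi(c_s)]$. The process $u_o$ is independent of the cell process. Averaging over $u_o$ in (3) and using Jensen's inequality gives

$$\big(\sigma_r^2\,\bar o_{a-1}\bar o_{b-1}K(a-1,b-1)\big)_{a,b}\preceq\Sigma.\tag{14}$$

By Cauchy–Schwarz, every random variable $Y$ with $\|Y\|_2\le1$ therefore yields an admissible sequence

$$y_a=\sigma_r\,\bar o_{a-1}\,\mathbb E[Y\phi(c_{a-1})].\tag{15}$$

We also use Pitt's (1982) theorem: bounded coordinatewise nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated.

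## C The LSTM cell state near zero

We now prove Lemma 2, assuming (A3) throughout. The plan is to construct two nonnegative admissible sequences. The first is bounded below throughout a window. The second has substantial mass just before a given time $s$ and almost none just after it. Together they let us integrate separately over $c_s$ and the subsequent increment.

### C.1 A positive direction

**Lemma 6.** *If $\ell_n$ is sufficiently large, there is an admissible $\chi\ge0$ with $\chi_a\gtrsim1$ for $|a-n|\le\ell_n/2$.*

*Proof.* If $\rho_r>0$, take $\chi\equiv\rho_r$.

Otherwise $\Sigma(1,1)>0$, and all entries of $\Sigma$ are nonnegative. This follows by induction from (3) and Pitt's theorem, since given the gates the variables $\phi(c_t)$ are centered nondecreasing functions of $u$. For an integer interval $J$, put

$$S(J)=\Big\|\sum_{a\in J}u_a\Big\|_2,\qquad S_t=S\big((t-\ell_t,t]\big).$$

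The quantity $S(J)$ increases with $J$. Also $\sum_{a\in J}y_a\le S(J)$ for admissible $y$.

Fix $1\le t<n'\le t+2\tau$. Define

$$\hat S^2=\operatorname{Var}\Big(\sum_{a\le t}F_{a,t}u_a\ \Big|\ \mathcal F\Big),\qquad Y=\hat S^{-1}\sum_{a\le t}F_{a,t}u_a.$$

The numbers $\hat y_a=\mathbb E[u_aY\mid\mathcal F]$ are nonnegative, and $\sum_{a\le t}F_{a,t}\hat y_a=\hat S$. Gaussian integration by parts gives, for every $j$,

$$\mathbb E[Y\phi(c_j)\mid\mathcal F]=\sum_{a\le j}F_{a,j}\,\hat y_a\,\mathbb E[\phi'(c_j)w_a\mid\mathcal F]\ge0.$$

For $t\le j<n'$, Lemma 5(b) bounds this below by a constant times

$$\frac{F_{t,j}\hat S}{1+F_{t,j}\hat S+S((t,n'])}.$$

By Lemma 4, the sum of $d_a$ over $t-\ell_t<a\le n'$ is at most $C$ with probability at least $1/2$. On that event $F_{t,j}\hat S\gtrsim S_t$. Thus (15) produces an admissible $\chi\ge0$ with

$$\chi_a\gtrsim\frac{S_t}{1+S_t+S((t,n'])}\qquad(t<a\le n').\tag{16}$$

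Next we prove by induction that $S_m\ge\kappa_*\ell_m$ for all $m$. Suppose this first fails at an index $m$ with $\ell_m\ge4$. Take $n'=m$ and $t=m-\lfloor\ell_m/2\rfloor$. Then $S_t\ge\kappa_*\ell_m/2$ and $S((t,m])\le S_m<\kappa_*\ell_m$. Summing (16) gives

$$\kappa_*\ell_m>S_m\ge\frac{\kappa'\kappa_*\ell_m^2}{1+2\kappa_*\ell_m},$$

with $\kappa'$ independent of $\kappa_*$. This is impossible if $\kappa_*\le\kappa'/4$ and $\ell_m\ge L_0:=\max(4,2/\kappa')$.

We may assume $\tau\ge L_0$, so the remaining indices satisfy $m=\ell_m<L_0$. For these $S_m\ge\sqrt{\Sigma(1,1)}$, and decreasing $\kappa_*$ completes the induction.

Finally apply (16) with $t=\lfloor n-3\ell_n/4\rfloor$ and $n'=\lfloor n+\ell_n/2\rfloor$. Here $S_t\gtrsim\ell_n$ and $S((t,n'])\le2B\ell_n$. ∎

For the rest of the appendix fix $n$, and write

$$\ell=\ell_n,\qquad I_j=\{t:|t-n|\le\ell/j\},\qquad\Gamma=1+\ell\sum_{a\in I_2}d_a^2.$$

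Lemma 4 gives $\|\Gamma\|_p\le C_p$. By Cauchy–Schwarz,

$$F_{a,t}\ge e^{-1}\qquad\text{if }a,t\in I_2\text{ and }0\le t-a\le\ell/\Gamma.\tag{17}$$

When $\ell$ is large, fix $\chi$ from Lemma 6. For $t\in I_4$, equations (17), (12) and (13) give

$$\sum_{a\le t}F_{a,t}\chi_a\gtrsim\frac\ell\Gamma,\qquad\mathbb E\big[e^{-|c_t|/x}\mid\mathcal F\big]\lesssim\frac{\Gamma x}{\ell},\qquad\mathbb P(|c_t|\le x)\lesssim\frac x\ell.\tag{18}$$

### C.2 The cells cannot freeze

**Lemma 7.** *There is a constant $C_2$ with the following property. For $s\in I_8$ and every integer $L$ with $C_2\sqrt\ell\le L\le\ell/8$,*

$$\eta:=\max_{s-L\le t\le s}\|\phi(c_t)-\phi(c_s)\|_2\gtrsim L/\ell.$$

*Proof.* The hypothesis forces $\ell$ to be large. We separate a component of adjustable size from $u$, and show that a frozen network would amplify it by more than is possible.

*Step 1: a family of decompositions.* Let $D$ have nonnegative entries and satisfy $0\preceq D\preceq\Sigma$. Write $u=v+\zeta$, where $v,\zeta$ are independent centered Gaussian vectors, independent of the gates, and $\zeta$ has covariance $D$. Define

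$$[Y]_D=\big\|Y-\mathbb E[Y\mid v,\text{gates}]\big\|_2,\qquad\Phi_D(a,b)=\mathbb E\operatorname{Cov}\big(\phi(c_a),\phi(c_b)\mid v,\text{gates}\big).$$

The seminorm $[\cdot]_D$ is at most $\|\cdot\|_2$, so $0\preceq\Phi_D\preceq K$. The entries of $\Phi_D$ are nonnegative by Pitt's theorem. Moreover,

$$\Phi_D(a,b)=K(a,b)-\mathbb E\big[\phi(c_a(u))\phi(c_b(u'))\big],$$

where $u,u'$ are jointly Gaussian, each with covariance $\Sigma$, and have cross-covariance $\Sigma-D$. Hence $\Phi_D(a,b)$ is a continuous function of the entries of $D$ up to time $\max(a,b)$.

For $\theta\in[0,1]$, define $D=D_\theta$ on $\{1,\dots,s\}$ recursively by

$$D(a,b)=\frac\theta2\chi_a\chi_b+\frac{\sigma_r^2}{2}\,\bar o_{a-1}\bar o_{b-1}\,\Phi_D(a-1,b-1).\tag{19}$$

By (14) and induction on the horizon, $D_\theta$ has nonnegative entries and $0\preceq D_\theta\preceq\Sigma$. So the recursion is well defined. It is continuous in $\theta$, and $D_0=0$.

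*Step 2: a lower bound on conditional variance.* Let $J\subset I_2$ be an interval ending at $s$, and put $S=\|\sum_{a\in J}\zeta_a\|_2$. Note that $S\lesssim\ell$. We claim that

$$S\ge1\quad\Longrightarrow\quad[\phi(c_s)]_D^2\gtrsim S/\ell.\tag{20}$$

Set $g=S^{-1}\sum_{a\in J}\zeta_a$, $y_a=\mathbb E[\zeta_ag]$ and $\xi=u-gy$. Then $0\le y_a\le B$ and $\sum_{a\in J}y_a=S$. The variable $g$ is independent of $(v,\xi,\text{gates})$. Conditioning on $\xi$ as well as $v$ can only reduce the expected variance, so

$$[\phi(c_s)]_D^2\ge\mathbb E\operatorname{Var}_g\,\phi\big(c_s(\xi+gy)\big).$$

Let $\Omega(\xi)=\sum_{a\in J}F_{a,s}y_ai_a\phi'(\xi_a)$. For a small constant $\varepsilon$, put $x=e^{-2B}\varepsilon S/2$ and consider the event

$$\mathcal A=\{\Omega(\xi)\ge\varepsilon S,\ |c_s(\xi)|\le x\}.$$

On $\mathcal A$, (11) and monotonicity show that $c_s(\xi+gy)\ge x$ for $g\ge1$, and that $c_s(\xi+gy)\le-x$ for $g\le-1$. The variance in $g$ is then at least $\kappa\phi(x)^2\gtrsim1$.

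It remains to bound $\mathbb P(\mathcal A)$. Apply Lemma 5(a) given the gates, with $X=c_s/x$, $\tilde X=0$ and $\Psi=\mathbf 1_{\Omega\ge\varepsilon S}$:

$$\mathbb P(\mathcal A)\gtrsim\mathbb E\frac{\mathbf 1_{\Omega(R)\ge\varepsilon S}}{1+x^{-1}\sum_{a\le s}F_{a,s}R_a}.$$

By concavity of the logarithm,

$$0\le\log\frac{S}{\Omega(R)}\le\sum_{a\in J}\frac{y_a}{S}\log\frac1{F_{a,s}i_a\phi'(R_a)}.$$

The right side has bounded expectation by Lemma 4, since $s-a\le\ell\le\tau$. We can therefore fix $\varepsilon$ so that $\Omega(R)\ge\varepsilon S$ with probability at least $3/4$. Also $\sum_aF_{a,s}R_a\le C\ell$ with probability at least $3/4$. Hence $\mathbb P(\mathcal A)\gtrsim S/\ell$, which proves (20).

*Step 3: choosing the decomposition.* At $\theta=1$, take $J$ of length $\lfloor\ell/4\rfloor$. The first term of (19) gives $S\gtrsim\ell$, so (20) gives $[\phi(c_s)]_{D_1}\ge\kappa_0$ for a constant $\kappa_0>0$. By continuity, $[\phi(c_s)]_{D_\theta}$ takes every value in $[0,\kappa_0]$.

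Let $\eta'=\max(\eta,C_3/L)$, with $C_3$ a large constant. If $2\eta'>\kappa_0$, then $\eta'\gtrsim L/\ell$ already. Otherwise choose $\theta$ so that $[\phi(c_s)]_D=2\eta'$. The triangle inequality gives

$$\Big[\sum_{t=s-L}^{s-1}\phi(c_t)\Big]_D\ge2L\eta'-L\eta\ge L\eta'.$$

For $J=(s-L,s]$, equation (19) now gives $S\gtrsim L\eta'$. In particular $S\ge1$ if $C_3$ is large enough. By (20),

$$4\eta'^2=[\phi(c_s)]_D^2\gtrsim L\eta'/\ell.$$

In both cases $\eta'\ge\kappa L/\ell$. For $C_2$ large this exceeds $C_3/L$, and so $\eta=\eta'$. ∎

### C.3 A direction that moves the past

**Lemma 8.** *There is a constant $\delta_0\in(0,1/4]$ with the following property. Suppose $s\in I_8$, $\ 0<\delta\le\delta_0$ and $\delta^6\ell\ge1$. Put $\Delta=\lfloor\delta^6\ell\rfloor$. Then there is an admissible $\psi\ge0$ with*

$$\sum_{s-\delta\ell\le a\le s}\psi_a\gtrsim\delta^8\ell,\qquad\sum_{s<a\le s+\Delta}\psi_a\lesssim1.$$

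*Proof.* Since $\delta\sqrt\ell\ge\delta^{-2}$, Lemmas 6 and 7 apply when $\delta_0$ is small, the latter with $L=\lfloor\delta\ell/2\rfloor$. There is thus a time $t_*\in[s-L,s]$ with $\|\phi(c_{t_*})-\phi(c_s)\|_2^2\gtrsim\delta^2$.

Set $x=\delta^3\ell\ge\delta^{-3}$. By (18), the probability that $|c_{t_*}|\le2x$ or $|c_s|\le2x$ is $O(\delta^3)$. If neither occurs and the signs agree, the squared difference is at most $4e^{-8x}=O(\delta^3)$. Using the symmetry $u\mapsto-u$, we conclude for small $\delta_0$ that

$$\mathbb P(c_{t_*}<-2x,\ c_s>2x)\gtrsim\delta^2.$$

Let $\mathcal E$ be the intersection of this event with the following three events:

1. $\sum_{|a-t_*|\le\Delta}A_a\le x$ and $\sum_{|a-s|\le\Delta}A_a\le x$;
2. $\sum_{t_*<a\le s}A_a\le\sqrt\delta\,\ell$;
3. $c_{t_*}(u+\chi)-c_{t_*}(u)\ge2\sqrt\delta\,\ell$.

Each fails with probability $O(\delta^3)$. For the first, use Lemma 4 and Markov's inequality. For the second, use the sixth moment. For the third, (11) with base point $u$ bounds the increment below by $e^{-2B}\Omega$, and (13) and (18) give $\mathbb E\Omega^{-6}\lesssim\ell^{-6}$. Hence $\mathbb P(\mathcal E)\gtrsim\delta^2$.

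On $\mathcal E$, (7) and the second event give $c_{t_*}(u)\ge-\sqrt\delta\,\ell$. The third then gives $c_{t_*}(u+\chi)\ge\sqrt\delta\,\ell\ge2x$. By (7) and the first event,

$$
\begin{aligned}
c_a(u)\le-x,\quad c_a(u+\chi)\ge x&\qquad\text{for }|a-t_*|\le\Delta,\\
c_a(u+\chi)\ge c_a(u)\ge x&\qquad\text{for }|a-s|\le\Delta.
\end{aligned}\tag{21}
$$

In particular $t_*+\Delta<s$.

Write $u=g\chi+\xi$, and regard $\mathbf 1_{\mathcal E}$ as a function of $u$ with the gates fixed. Define

$$Y=\tfrac13\big(\mathbf 1_{\mathcal E}(u-\chi)\,e^{g-1/2}-\mathbf 1_{\mathcal E}(u)\big).$$

Then $\|Y\|_2\le(\sqrt e+1)/3<1$. Shifting $g$ by one gives

$$\mathbb E[Y\phi(c_a)]=\tfrac13\,\mathbb E\big[\mathbf 1_{\mathcal E}\big(\phi(c_a(u+\chi))-\phi(c_a(u))\big)\big]\ge0.$$

Let $\psi$ be the admissible sequence (15) for this $Y$. By (21), $\psi_a\gtrsim\delta^2$ on $(t_*,t_*+\Delta]$ and $\psi_a\lesssim e^{-2x}$ on $(s,s+\Delta]$. Both conclusions follow, since $\delta^6\ell/2\le\Delta\le x$. ∎

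### C.4 Proof of Lemma 2

We prove the conditional estimate

$$\mathbb E\Big[\Big(\sum_{t\in I_8}\phi'(c_t)\beta_t\Big)^2\ \Big|\ \mathcal F\Big]\lesssim\Gamma^{14}\lambda_n\sum_{t\in I_8}\beta_t^2.\tag{22}$$

The lemma follows from it by Cauchy–Schwarz and $\|\Gamma\|_{28}\lesssim1$.

Fix the forget gates and put $\delta=\delta_0/\Gamma$. The processes $u$ and $u_i$ are independent of $\mathcal F$, so this conditioning leaves their law unchanged.

If $\delta^6\ell<1$, then $|I_8|\lesssim\ell^2\lambda_n\le\delta^{-12}\lambda_n$, and (22) follows from Cauchy–Schwarz. This case includes all small values of $\ell$.

Otherwise let $\Delta=\lfloor\delta^6\ell\rfloor$, and take $s<t\le s+\Delta$ in $I_8$. Let $\psi$ be the deterministic sequence that Lemma 8 provides for these values of $s$ and $\delta$. Since $(\chi\chi^\top+\psi\psi^\top)/2\preceq\Sigma$, we can write

$$u=\frac{g_1\chi+g_2\psi}{\sqrt2}+\xi,$$

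with $g_1,g_2$ standard normal and $g_1,g_2,\xi$ independent.

Let $\tilde X$ be the increment in (10), and let $\tilde X_0$ be its value at $g_2=0$. The second bound of Lemma 8 gives $|\tilde X-\tilde X_0|\le C|g_2|$. Since $|\tilde X|\le|c_t|+|c_s|$,

$$\phi'(c_s)\phi'(c_t)\le16\,e^{-|c_s|-|\tilde X|}\le16\,e^{C|g_2|}e^{-|c_s|}e^{-|\tilde X_0|}.$$

Define

$$\Omega_1=\sum_{s<a\le t}F_{a,t}\chi_ai_a\phi'(\xi_a),\qquad\Omega_2=\sum_{a\le s}F_{a,s}\psi_ai_a\phi'(\xi_a).$$

Integrate over $g_2$ using (12), with base point $\xi+g_1\chi/\sqrt2$. The result is at most $Ce^{2B|g_1|}e^{-|\tilde X_0|}/\Omega_2$. Integrating over $g_1$, again by (12), leaves at most $C/(\Omega_1\Omega_2)$.

Because $\delta\ell\le\ell/\Gamma$, equation (17) and Lemmas 6 and 8 give

$$\sum_{s<a\le t}F_{a,t}\chi_a\gtrsim t-s,\qquad\sum_{a\le s}F_{a,s}\psi_a\gtrsim\delta^8\ell.$$

Cauchy–Schwarz and (13) now yield the two-time bound

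$$\mathbb E[\phi'(c_s)\phi'(c_t)\mid\mathcal F]\lesssim\frac{\delta^{-8}}{\ell\,(t-s)}.\tag{23}$$

For $t=s$, (18) bounds the same expectation by $C\Gamma/\ell$.

Split $I_8$ into $O(\delta^{-6})$ blocks of at most $\Delta$ consecutive times. Within a block, the symmetric matrix $\mathbb E[\phi'(c_s)\phi'(c_t)\mid\mathcal F]$ has nonnegative entries, and by (23) its row sums are $O(\delta^{-8}\lambda_n)$. Its operator norm obeys the same bound. Cauchy–Schwarz across the blocks contributes a further factor $O(\delta^{-6})$. This proves (22), and hence Lemma 2. ∎
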